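# A converse to the gradient formula for linear chance constraints

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 90C15, 62H05, 52A20.

*Key words and phrases.* Chance constraints, gradient formula, hyperplane sections of measures, characterization of distributions.

**Abstract.** Under a Gaussian distribution, each partial derivative of a nondegenerate linear chance constraint is a one-dimensional density times the probability of a smaller linear system under one fixed reference distribution. We ask which distributions in dimension $s\ge 2$ have a formula of this kind. Among continuous densities, the answer is the Gaussian, Student and Pearson type II densities. No symmetry, differentiability, moments or convexity of the support are assumed. For arbitrary distributions vanishing on hyperplanes, we obtain the classification under a continuity and a positivity condition on the terms of the formula. It adds the discontinuous Pearson type II densities, affine images of the uniform distribution on a sphere ($s\ge3$), and the uniform distributions on planar convex bodies. If the reference distribution must also be a projection of the given one, only the Gaussian distribution and the uniform distribution on a parallelogram remain.

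## 1. Introduction

A linear chance constraint requires a decision $z\in\mathbb R^m$ to satisfy

$$\beta(z):=\mathbb P(A\xi\le z)\ge p, \tag{1}$$

where $\xi$ is an $s$-dimensional random vector and $A$ is a matrix with rows $a_1^T,\dots,a_m^T$. We refer to [13] for theory and applications. Optimization methods need both $\beta$ and $\nabla\beta$, and it is a considerable advantage if one integration routine delivers both. For $A=I$ this is possible under the Gaussian and the Dirichlet distribution ([13], [6]).

Henrion and Möller extended the Gaussian case to all matrices. Call the system $Ax\le z$ *nondegenerate* if the active rows are linearly independent at each of its solutions. Let $A^{(j)}$ and $z^{(j)}$ denote $A$ and $z$ without row $j$.

**Theorem 1.1** ([8], Theorem 3.3). *Let $\xi\sim\mathcal N(\mu,\Sigma)$ with $\Sigma$ positive definite, let $Ax\le z$ be nondegenerate and let $a_j\neq0$. Then*

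$$\frac{\partial\beta}{\partial z_j}(z)=f_j(z_j)\,\mathbb P\big(A^{(j)}L^{(j)}\zeta\le z^{(j)}-A^{(j)}w^{(j)}\big),\qquad \zeta\sim\mathcal N(0,I_{s-1}).$$

*Here $f_j$ is the density of $a_j^T\xi$, the matrix $L^{(j)}$ has order $(s,s-1)$, and*

$$L^{(j)}L^{(j)T}=\Sigma-\frac{\Sigma a_ja_j^T\Sigma}{a_j^T\Sigma a_j},\qquad w^{(j)}=\mu+\frac{z_j-a_j^T\mu}{a_j^T\Sigma a_j}\,\Sigma a_j .$$

The formula is useful because the law of $\zeta$ never changes. The row $(a_j,z_j)$ enters only through a scalar factor and an affine substitution. Later gradient formulae based on spherical-radial decomposition (e.g., [7], [3]) cover more general constraints and distributions, but they represent gradients by integrals of a different kind.

The purpose of this paper is to determine the distributions for which a formula of the shape of Theorem 1.1 exists. As we shall see, this amounts to asking when all conditional distributions on hyperplanes are affine images of one another.

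The closest results assume elliptical symmetry. Within that class, Ruben and Miles [14] and Stöber, Joe and Czado [15] singled out the Gaussian, Student and Pearson type II laws by the scaling of their sections. The main task here is to show that, apart from one planar exception, the formula itself forces elliptical symmetry. We do so for all continuous densities, and for general distributions under the regularity conditions of Definition 2.2.

## 2. Linear chance constraints with a reduction formula

Throughout, $s\ge2$ and $n:=s-1$. We assume that the law $P_\xi$ of $\xi$ vanishes on hyperplanes, since otherwise $\beta$ is discontinuous for some single inequality. Let $C$ be the interior of the convex hull of the support of $P_\xi$, and put

$$H(a,t):=\{x\mid a^Tx=t\},\qquad \Omega:=\{(a,t)\mid a\ne0,\ H(a,t)\cap C\neq\emptyset\}.$$

For fixed $a$, the set $\Omega_a:=\{t\mid (a,t)\in\Omega\}$ is an open interval which contains $a^T\xi$ almost surely. Two laws have the same *type* if an affine bijection carries one to the other.

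**Definition 2.1.** A *reduction formula* for $\xi$ consists of

- an $n$-dimensional random vector $\zeta$, whose law $\nu$ (the *reference law*) vanishes on hyperplanes of $\mathbb R^n$;
- for each $(a,t)\in\Omega$, a number $\rho(a,t)\ge0$ and an affine bijection $y\mapsto L(a,t)y+w(a,t)$ from $\mathbb R^n$ onto $H(a,t)$,

such that

$$\frac{\partial}{\partial z_j}\mathbb P(A\xi\le z)=\rho(a_j,z_j)\,\mathbb P\big(A^{(j)}L(a_j,z_j)\zeta\le z^{(j)}-A^{(j)}w(a_j,z_j)\big) \tag{2}$$

for every nondegenerate system with $(a_j,z_j)\in\Omega$.

We collect these data in the *sections*

$$\sigma_{a,t}:=\rho(a,t)\cdot\operatorname{law}\big(L(a,t)\zeta+w(a,t)\big),$$

and put $\sigma_{a,t}:=0$ outside $\Omega$. Recall that vague convergence of measures is tested against continuous functions with compact support.

**Definition 2.2.** A reduction formula is *regular* if

- (R1) $(a,t)\mapsto\sigma_{a,t}$ is vaguely continuous on $\Omega$;
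- (R2) there is some $x_0\in C$ with $\rho(a,a^Tx_0)>0$ for all $a\ne0$.

**Lemma 2.1.** *(i) The sections of a reduction formula satisfy*

$$P_\xi=\int\sigma_{a,t}\,dt\qquad(a\ne0). \tag{3}$$

*Under (R1), one also has $\sigma_{-a,-t}=\sigma_{a,t}$.*

*(ii) Conversely, let data as in Definition 2.1 satisfy (3) for $a=a_j$, and let $t\mapsto\sigma_{a_j,t}$ be weakly continuous at $z_j$. Then (2) holds for every nondegenerate system with this row.*

*Proof.* (i) Complete $a^T$ to an invertible matrix $A$ with first row $a^T$. Then all systems $Ax\le z$ are nondegenerate. The function $z_1\mapsto\beta(z)$ is monotone and has a finite derivative everywhere on $\Omega_a$, so it is the integral of that derivative. Hence both sides of (3) agree on the sets $\{Ax\le z\}$, and (3) follows.

For continuous $\psi$ with compact support, the functions $\int\psi\,d\sigma_{a,t}$ and $\int\psi\,d\sigma_{-a,-t}$ of $t$ are densities of the same signed measure. Under (R1) they are continuous on $\Omega_a$, so they coincide.

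(ii) Let $D:=\{x\mid A^{(j)}x\le z^{(j)}\}$. By (3), the difference quotients of $\beta$ are averages of $t\mapsto\sigma_{a_j,t}(D)$. It therefore suffices to show that $\sigma_{a_j,z_j}(\partial D)=0$. The boundary is covered by the sets $D\cap H(a_i,z_i)$ with $i\ne j$ and $a_i\neq0$. Such a set is null if $H(a_i,z_i)\ne H(a_j,z_j)$. Otherwise it is empty, by nondegeneracy. □

**Lemma 2.2.** *Let $\xi$ have a locally bounded density $f$ which is continuous on $C$. Then every reduction formula for $\xi$ is regular. This applies in particular to continuous densities and to log-concave densities.*

*Proof.* We may take $f=0$ outside $C$. For $(a,t)\in\Omega$, let $\tilde\sigma_{a,t}$ be the measure on $H(a,t)$ with surface density $f/\|a\|$. The set $H(a,t)\cap\partial C$ has surface measure zero. Hence $\tilde\sigma$ is vaguely continuous on $\Omega$, by bounded convergence.

Complete $a$ to a basis $a,b_1,\dots,b_n$ and consider the nondegenerate systems

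$$a^Tx\le t,\qquad l_i\le b_i^Tx\le r_i\quad(l_i<r_i,\ i=1,\dots,n).$$

By bounded convergence, the derivative of their probability with respect to $t$ is the $\tilde\sigma_{a,t}$-measure of the corresponding box. Comparison with (2) gives $\sigma=\tilde\sigma$. Thus (R1) holds, and (R2) holds at any point with $f(x_0)>0$. □

We shall meet the following spherical laws on $\mathbb R^d$:

| Symbol | Name | Density, up to a constant |
|---|---|---|
| $\mathcal N_d$ | Gaussian | $\exp(-\lVert x\rVert^2/2)$ |
| $\mathcal S_d(\kappa)$, $\kappa<-d/2$ | Student | $(1+\lVert x\rVert^2)^\kappa$ |
| $\mathcal B_d(\kappa)$, $\kappa>-1$ | Pearson type II | $(1-\lVert x\rVert^2)^\kappa$ on the unit ball |

In addition, $\mathcal B_d(-1)$ denotes the uniform law on the unit sphere. Deleting a coordinate turns $\mathcal S_d(\kappa)$ and $\mathcal B_d(\kappa)$ into $\mathcal S_{d-1}(\kappa+\frac12)$ and $\mathcal B_{d-1}(\kappa+\frac12)$.

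The classification is proved in Section 3. Section 4 discusses consequences and related work, and Section 5 shows that an open set of rows would not suffice. Three auxiliary lemmas are proved in the appendix.

## 3. Main result

Fix a regular reduction formula. We first show by topology that $\nu$ is centrally symmetric. We then differentiate the sections to determine $\nu$, and finally recover $P_\xi$.

The group $G$ of affine bijections preserving $\nu$ is compact, because $\nu$ is not concentrated on a hyperplane [1]. After replacing $\zeta$ by an affine image, we may assume that $G\subseteq O(n)$.

The group $\Gamma:=(0,\infty)\times\operatorname{Aff}(n)$ acts on measures by multiplication and by taking images. The orbit

$$\mathcal M:=\Gamma\nu\cong\Gamma/G$$

is a smooth manifold. For $\psi\in C_c^\infty(\mathbb R^n)$, the function $\lambda\mapsto\langle\lambda,\psi\rangle:=\int\psi\,d\lambda$ is smooth on $\mathcal M$.

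By Lemma 6.1, vaguely continuous families in $\mathcal M$ are continuous in the manifold topology. Since $\Gamma\to\Gamma/G$ is a fibre bundle, we obtain:

(∗) The set $\Omega_+:=\{(a,t)\in\Omega\mid\rho(a,t)>0\}$ is open. Over any disc in $\Omega_+$, the data $\rho,L,w$ can be chosen continuously without changing the sections.

**Lemma 3.1.** *The tangent space of $\mathcal M$ at $\lambda$ can be identified with the space of distributions*

$$\mathcal T(\lambda):=\{c\lambda+\operatorname{div}(X\lambda)\mid c\in\mathbb R,\ X\text{ an affine vector field}\}.$$

*Here $c$ is the derivative of the logarithm of the total mass. If $c\lambda+\operatorname{div}(X\lambda)=0$, then $c=0$ and the flow of $X$ preserves $\lambda$.*

*Proof.* Multiplying $\lambda$ by $e^{c\varepsilon}$ and transporting it for time $\varepsilon$ along $-X$ gives a curve with derivative $c\lambda+\operatorname{div}(X\lambda)$. All tangent vectors arise in this way, so only the last assertion needs proof.

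Test against $\psi(y/R)$, where $\psi=1$ near zero, and let $R\to\infty$. The function $X^T\nabla[\psi(\cdot/R)]$ is uniformly bounded and tends to zero pointwise. Hence $c=0$. Testing $\operatorname{div}(X\lambda)=0$ against test functions composed with the flow now gives the invariance. □

The next statement is a version for measures of Montejano's theorem on complete turnings of convex bodies [11]. We give a direct proof.

**Proposition 3.1.** *The law $\nu$ is invariant under $y\mapsto-y$.*

*Proof.* Let $D$ be a closed hemisphere of the unit sphere of $\mathbb R^s$. By (R2) and (∗), the sections $\sigma_{u,u^Tx_0}$, $u\in D$, have continuous data $\rho(u),L(u),w(u)$. For $u$ on the equator, the sections at $u$ and $-u$ coincide by Lemma 2.1. Hence $L(-u)=L(u)g_u$ for some $g_u\in G$.

Fix $y\ne0$. Then $u\mapsto L(u)y$ is a tangent vector field on $D$ without zeros. By Lemma 6.2, there is a point $u$ of the equator at which $L(-u)y$ is a negative multiple of $L(u)y$. As $g_u$ is orthogonal, $g_uy=-y$.

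Thus every $G$-invariant function is even. If $\bar\psi$ denotes the average of a test function $\psi$ over $G$, then

$$\mathbb E\psi(-\zeta)=\mathbb E\bar\psi(-\zeta)=\mathbb E\bar\psi(\zeta)=\mathbb E\psi(\zeta).\qquad\square$$

Consequently, each element of $\mathcal T(\nu)$ splits into an even part $c\nu+\operatorname{div}(By\,\nu)$, with a matrix $B$, and an odd part $v^T\nabla\nu$, with a vector $v$. We call $\nu$ *exceptional* if $n=1$ and $\nu$ is uniform on an interval.

**Lemma 3.2.** *If $\nu$ is not exceptional, then no space $\mathcal T(\lambda)$ contains a Dirac measure.*

*Proof.* By affine invariance we may take $\lambda=\nu$. Suppose that

$$c\nu+\operatorname{div}(By\,\nu)+v^T\nabla\nu=\delta_q .$$

Let first $q=0$, so that the odd part vanishes. Test against $\psi(y/\varepsilon)$, where $\psi(0)=1$ and $\psi$ is supported in the unit ball. The right-hand side gives $1$, whereas the left-hand side gives $O(\nu\{\|y\|\le\varepsilon\})\to0$. This is impossible.

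If $q\ne0$, comparison of odd parts yields $v^T\nabla\nu=\frac12(\delta_q-\delta_{-q})$. For the characteristic function this means

$$-(v^Tk)\,\hat\nu(k)=\sin(q^Tk).$$

Hence $v$ is parallel to $q$ and $\hat\nu(k)=\sin(q^Tk)/(q^Tk)$. So $\nu$ is uniform on the segment $[-q,q]$. Since it vanishes on hyperplanes, $n=1$. □

**Proposition 3.2.** *If $\nu$ is not exceptional, then $\nu$ is spherically symmetric and, for some number $c$ and some matrix $B$,*

$$\nabla\nu=y\,\big(c\nu+\operatorname{div}(By\,\nu)\big). \tag{4}$$

*Proof.* **Step 1: a transport equation.** Write $\xi=(\xi',\xi_s)$. For $\alpha\in\mathbb R^n$ put $a=(-\alpha,1)$, and let $\lambda(\alpha,t)$ be the projection of $\sigma_{a,t}$ to the first $n$ coordinates. On the open set $O:=\{(\alpha,t)\mid(a,t)\in\Omega_+\}$, this is a continuous map into $\mathcal M$. By (3),

$$\int\chi(t)\,\langle\lambda(\alpha,t),\psi\rangle\,dt=\mathbb E\big[\psi(\xi')\,\chi(\xi_s-\alpha^T\xi')\big]$$

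for all test functions $\psi,\chi$. We may differentiate with respect to $\alpha_i$, because $\psi$ has compact support. In the sense of distributions, this gives

$$\partial_{\alpha_i}\langle\lambda,\psi\rangle=\partial_t\langle\lambda,y_i\psi\rangle\qquad(i=1,\dots,n). \tag{5}$$

**Step 2: differentiability.** Fix a point of $O$ and let $\lambda_0$ be the value of $\lambda$ there. Let $0\ne T\in\mathcal T(\lambda_0)$ and $0\ne(k,k_0)\in\mathbb R^n\times\mathbb R$. Then the distributions $(k_i-k_0y_i)T$ do not all vanish. This is clear if $k_0=0$. If $k_0\neq0$, their vanishing would make $T$ a multiple of $\delta_{k/k_0}$, contrary to Lemma 3.2.

By compactness of unit spheres, finitely many test functions $\psi$ detect this for all such $T$ and $(k,k_0)$. In a chart of $\mathcal M$ around $\lambda_0$, the corresponding equations (5) satisfy the assumptions of Lemma 6.3. Therefore $\lambda$ is locally of Sobolev class $W^{1,2}$ on $O$.

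Applying the chain rule to a countable dense set of test functions, we obtain, almost everywhere on $O$,

$$\partial_{\alpha_i}\lambda=y_i\,\partial_t\lambda,\qquad \partial_t\lambda\in\mathcal T(\lambda),\quad\partial_{\alpha_i}\lambda\in\mathcal T(\lambda). \tag{6}$$

**Step 3: the sections do not merely translate.** Suppose that almost everywhere on $O$ one has $\partial_t\lambda=-v^T\nabla\lambda$ for some vector $v=v(\alpha,t)$. Let $\bar y(\alpha,t)$ be the centre of symmetry of $\lambda(\alpha,t)$, so that $v=\partial_t\bar y$. On each box in $O$, the centred measure then depends on $\alpha$ only, and so does its mass $\rho$. By (6),

$$\partial_{\alpha_i}\lambda=v_i\lambda-\operatorname{div}(y_iv\,\lambda),$$

and Lemma 3.1 gives $v=\nabla_\alpha\log\rho$. Hence $\bar y$ is affine in $t$ on the box, first for almost every $\alpha$ and then, by continuity, for every $\alpha$.

Fix $\alpha$, and let $I$ be a maximal interval with $\{\alpha\}\times I\subseteq O$. Such an interval exists by (3). Along $I$, the section is a fixed measure moving with constant velocity. The interval is bounded, because $\int\rho\,dt=1$. The vague limits at its endpoints are nonzero, so (R1) and maximality give $I=\Omega_a$. As $\alpha$ was arbitrary, $C$ is bounded.

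Now choose $\alpha$ such that $a^Tx$ has a unique maximizer on $\overline C$. Almost every $\alpha$ has this property. The diameter of $\overline C\cap H(a,t)$ tends to zero at the upper end of $\Omega_a$. But for almost every $t$ this set carries $\sigma_{a,t}$, whose support has a fixed positive diameter. This is a contradiction.

**Step 4: rotations.** By Step 3, there is a point at which (6) holds and $\partial_t\lambda$ is not of the form $v^T\nabla\lambda$. Moving $\lambda$ to $\nu$ by an element of $\Gamma$, we find $T\in\mathcal T(\nu)$ with nonzero even part $W$ and with $y_iT\in\mathcal T(\nu)$ for all $i$. The odd part of $y_iT$ is $y_iW$. Consequently,

$$y\,W=M\nabla\nu \tag{7}$$

for some matrix $M$. Here $M\ne0$, since otherwise $W$ would be a multiple of $\delta_0$. For $n=1$ this completes the proof.

Let $n\ge2$, and let $K$ be any skew-symmetric matrix. Multiplying (7) by $(Ky)^T$ gives $(M^TKy)^T\nabla\nu=0$. By Lemma 3.1, the matrix $M^TK$ belongs to the Lie algebra of $G$, so it is skew-symmetric. Taking $K=uv^T-vu^T$ with orthonormal $u,v$, we get

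$$0=u^TM^TKu=-v^TMu .$$

Thus $M$ is a nonzero multiple of the identity. It follows that the Lie algebra of $G$ contains every skew-symmetric matrix, so $\nu$ is spherically symmetric. Rescaling $W$ in (7) gives (4). □

**Proposition 3.3.** *Up to a dilation, $\nu$ is $\mathcal N_n$, $\mathcal S_n(\kappa)$ or $\mathcal B_n(\kappa)$. The law $\mathcal B_n(-1)$ can occur only if $n\ge2$.*

*Proof.* The exceptional law is $\mathcal B_1(0)$, so we may assume (4). Let $\eta$ be the law of $\|\zeta\|^2$ on $(0,\infty)$, and put $b:=\operatorname{tr}B/n$. Testing (4) against $y\,\psi(\|y\|^2)$ with $\psi\in C_c^\infty(0,\infty)$, and using spherical symmetry, we find

$$-\int(n\psi+2r\psi')\,d\eta=\int\big(cr\psi-2br(r\psi)'\big)\,d\eta .$$

This is the Pearson equation

$$\big(2r(1-br)\eta\big)'=\big(n+(c-2b)r\big)\eta. \tag{8}$$

If $b=0$, then $\eta$ is a multiple of $r^{n/2-1}e^{cr/2}\,dr$, and $\nu$ is Gaussian.

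Otherwise, rescale so that $b=\pm1$, and define $\kappa$ by $c=-b(n+2\kappa)$. On each interval where $1-br\neq0$, the solutions of (8) are the multiples of $r^{n/2-1}|1-br|^\kappa$. For $b=-1$ we obtain $\mathcal S_n(\kappa)$. For $b=1$,

$$\eta=c_0\delta_1+r^{n/2-1}|1-r|^\kappa\big(c_1\mathbf 1_{r<1}+c_2\mathbf 1_{r>1}\big)\,dr .$$

If $c_1=c_2=0$, then $\nu=\mathcal B_n(-1)$, and $n\ge2$ because $\nu$ has no atoms.

In the remaining case, integrability near $r=1$ forces $\kappa>-1$. The absolutely continuous part then solves (8) on all of $(0,\infty)$. So $c_0\delta_1$ solves it too, which means $(\kappa+1)c_0=0$. Hence $c_0=0$.

It remains to exclude $c_2>0$. In that case integrability at infinity gives $n/2+\kappa<0$, so $n=1$. By (R2), the rows with $\|a\|=1$ whose lines meet a small closed disc around $x_0$ form a compact subset of $\Omega_+$. By (∗), there are $\varepsilon,R>0$ such that all these sections have density at least $\varepsilon\|x\|^{2\kappa}$ for $\|x\|\ge R$.

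For each direction, the lines meeting the open disc sweep out a strip, and countably many of these strips cover the plane. By (3), the density of $\xi$ therefore satisfies the same lower bound almost everywhere. Since $2\kappa>-2$, it is not integrable. □

We now pass from $\nu$ to $P_\xi$. Say that a random vector has *continuous sections of type $\nu$* if it satisfies (3) with sections which vanish outside an open set of rows, and which on that set have reference law $\nu$ and locally continuous data $\rho>0$, $L$, $w$. By (∗), our vector $\xi$ has this property.

**Lemma 3.3.** *Let a random vector $\xi$ in $\mathbb R^s$, $s\ge2$, have continuous sections of type $\mathcal N_n$, $\mathcal S_n(\kappa)$, or $\mathcal B_n(\kappa)$ with $\kappa\notin\{-1,0\}$. Then $\xi$ has type $\mathcal N_s$, $\mathcal S_s(\kappa)$ or $\mathcal B_s(\kappa)$, respectively.*

*Proof.* In the Gaussian case put $\phi(r):=e^r$. Otherwise put $\phi(r):=r^\kappa$ for $r>0$ and $\phi(r):=0$ for $r\le0$. For $\|a\|=1$, a nonzero section on $H=H(a,t)$ has surface density $\phi(q_H)$. Here $q_H$ is a quadratic polynomial on $H$ which depends continuously on $H$. Its quadratic part is positive definite in the Student case and negative definite otherwise. By (3), for every unit vector $a$ the function

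$$f_a(x):=\phi\big(q_{H(a,a^Tx)}(x)\big),$$

extended by zero on vanishing sections, is a version of the density $f$ of $\xi$.

Choose $a_1,x_1$ with $f_{a_1}(x_1)>0$. For $a$ near $a_1$, the functions $f_a$ are positive and continuous on a fixed ball $U$ around $x_1$, so they coincide there. Write their common value as $\phi(q)$. Then $q$ is a polynomial of degree at most two along all lines whose direction is orthogonal to one of these $a$.

These directions contain an open set. Interpolating along a basis of such directions shows that $q$ is a polynomial, after shrinking $U$. A leading form of degree greater than two would vanish on an open set. Hence $\deg q\le2$, and we extend $q$ to $\mathbb R^s$.

Now fix any unit vector $a$. For almost every $t$ such that $H=H(a,t)$ meets $U$, we have $f_a=\phi(q)>0$ almost everywhere on $H\cap U$. Therefore the section is nonzero and $q_H=q|_H$. Thus $f=\phi(q)$ almost everywhere on the slab swept out by these hyperplanes. Countably many such slabs cover $\mathbb R^s$, so $f=\phi(q)$ almost everywhere.

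The quadratic part of $q$ has the required definiteness on every subspace $a^\perp$, and hence on $\mathbb R^s$. In the Student case, moreover, $q>0$ almost everywhere. Its minimum is positive, since otherwise $f$ would be homogeneous about a point and not integrable. Completing the square finishes the proof. □

We can now prove the classification.

**Theorem 3.1.** *Let $s\ge2$, and let the law of $\xi$ vanish on hyperplanes. Then $\xi$ has a regular reduction formula if and only if one of the following holds:*

1. *$\xi$ has type $\mathcal N_s$;*
2. *$\xi$ has type $\mathcal S_s(\kappa)$ with $\kappa<-s/2$;*
3. *$\xi$ has type $\mathcal B_s(\kappa)$ with $\kappa>-1$, or with $\kappa=-1$ and $s\ge3$;*
4. *$s=2$ and $\xi$ is uniform on a convex body.*

*In cases 1–3, the reference law has the same name and exponent in dimension $s-1$. In case 4, it is uniform on an interval. If $\xi$ has a locally bounded density which is continuous on $C$, the word "regular" may be omitted.*

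*Proof.* **Sufficiency.** In cases 1–3, affine invariance allows us to take the spherical law itself, and we may assume $\|a\|=1$. Let the columns of $E$ be an orthonormal basis of $a^\perp$, so that $\|ta+Ey\|^2=t^2+\|y\|^2$. The conditional law on $H(a,t)$ is then that of $ta+h(t)E\zeta$, with $\zeta$ as stated and

$$h(t)=1,\qquad h(t)=\sqrt{1+t^2},\qquad h(t)=\sqrt{1-t^2},$$

respectively. The marginal density is positive and continuous on $\Omega_a$. In case 4, the sections are multiples of length on chords, and chords meeting the interior depend continuously on the line. In all cases (R1) and (R2) hold, and Lemma 2.1 (ii) gives (2).

**Necessity.** By Proposition 3.3 and Lemma 3.3, only $\nu=\mathcal B_n(\kappa)$ with $\kappa\in\{-1,0\}$ remains.

Let first $s\ge3$, and let $P:\mathbb R^s\to\mathbb R^{s-1}$ be linear and onto. The images under $P$ of the measures $\sigma_{P^Ta,t}$ are sections of $P\xi$. Since $\nu$ is spherical, they are continuous sections of type $\mathcal B_{n-1}(\kappa+\frac12)$. By Lemma 3.3, the vector $P\xi$ has type $\mathcal B_{s-1}(\kappa+\frac12)$.

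Let $\xi^*\sim\mathcal B_s(\kappa)$. It follows that every $a^T\xi$ is bounded and has the type of the symmetric variable $\xi_1^*$. After an affine change, $\xi$ has the same mean and covariance as $\xi^*$. Then $a^T\xi$ and $a^T\xi^*$ have the same law for every $a$. The Cramér–Wold theorem gives case 3.

Let now $s=2$, so that every nonzero section has constant density on a segment. As in the proof of Lemma 3.3, there is a disc on which the density $f$ is positive, continuous, and constant along an open set of directions. So $f$ equals a constant $c>0$ on a smaller disc. Using the lines which meet this disc, we obtain $f=c\mathbf 1_F$ almost everywhere, for some set $F$.

Let $F^\circ$ be the largest open set contained in $F$ up to a null set. For one fixed direction, the relative interiors of the segments form an open set of full probability. Hence $F=F^\circ$ up to a null set.

Consider two discs of equal radius in $F^\circ$. Almost every line which meets them and is parallel to the line of their centres meets $F$ in a segment, up to a null set. Thus the convex hull of the discs lies in $F^\circ$. So $F^\circ$ is convex, and it is bounded because its area is finite. This is case 4.

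The last assertion follows from Lemma 2.2. □

## 4. Discussion of the result

**4.1. What is special about the Gaussian distribution.** In Theorem 1.1, the reference law has the type of a marginal of $\xi$. The smaller system is therefore again a system of the form (1) for the *same* random vector. This almost characterizes the Gaussian case.

**Corollary 4.1.** *The vector $\xi$ has a regular reduction formula in which $\zeta$ is distributed as an affine function of $\xi$ if and only if $\xi$ is Gaussian, or $s=2$ and $\xi$ is uniform on a parallelogram.*

*Proof.* By (3), the type of $\zeta$ is determined by $P_\xi$. In case 1 of Theorem 3.1 it is that of a marginal. In cases 2 and 3, the reference law has exponent $\kappa$, whereas every full-dimensional affine image of $\xi$ in $\mathbb R^{s-1}$ has exponent $\kappa+\frac12$. These are different types.

In case 4, the condition says that the chords in some direction have constant length. This length is a concave function minus a convex one. It is constant only if both are affine, that is, only for a parallelogram. Conversely, a parallelogram has such a direction. □

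**4.2. The formula under the Student distribution.** Let $\xi$ be multivariate $t$ with $k>0$ degrees of freedom, location $\mu$ and positive definite scale matrix $\Sigma$. Put $\tau_j:=(z_j-a_j^T\mu)/(a_j^T\Sigma a_j)^{1/2}$. With $L^{(j)}$ and $w^{(j)}$ from Theorem 1.1, and $f_j$ the density of $a_j^T\xi$, formula (2) reads

$$\frac{\partial\beta}{\partial z_j}(z)=f_j(z_j)\,\mathbb P\left(\sqrt{\frac{k+\tau_j^2}{k+1}}\;A^{(j)}L^{(j)}\zeta\le z^{(j)}-A^{(j)}w^{(j)}\right).$$

Here $\zeta$ is standard multivariate $t$ with $k+1$ degrees of freedom. Routines for $t$ probabilities [5] thus deliver both values and gradients, with the error control of [8, Section 4.3]. This direction of Theorem 3.1 rests on classical conditional distributions [2]. The new part is the converse.

**4.3. Several reference laws.** One might hope to cover more distributions by keeping a library of reference laws. For densities as in Lemma 2.2, a countable library gains nothing.

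**Corollary 4.2.** *Let $\xi$ have a locally bounded density $f$ which is continuous on $C$. Suppose that (2) holds with a reference law chosen, depending on the row, from a countable list. Then $\xi$ is one of the vectors in Theorem 3.1.*

*Proof.* The proof of Lemma 2.2 still identifies the sections with the restrictions of $f$. The hyperplanes with nonzero section are those meeting $\{x\in C\mid f(x)>0\}$. They form a connected set, because the hyperplanes through one point do, and any two points lie on a common hyperplane. By Lemma 6.1, the type of the section is locally constant on this set. So one reference law suffices. □

**4.4. Relation with existing results.** In [14] and [15], spherical or elliptical symmetry is assumed, and the unknown is a radial profile. This corresponds to solving (8). Propositions 3.1 and 3.2 make that assumption unnecessary.

For a uniform law on a convex body with $s\ge3$, Theorem 3.1 recovers a known characterization of ellipsoids (see [11], [12]). For symmetric convex bodies it even suffices to compare central sections. This is Banach's isometric problem, recently settled by Lu and Yang [10]. We do not use their result. Our measures need not have convex level sets, or even a density, and the scalar factor varies with the hyperplane. In return, we have all affine hyperplanes at our disposal.

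The idea of differentiating a family of equivalent sections to obtain polynomial vector fields comes from work on Banach's problem by Ivanov, Mamaev and Nordskova [9]. For $s=2$, equation (5) is the free transport equation, and the Gaussian case parallels Boltzmann's determination of the local Maxwellians which solve it.

**4.5. Scope of the classification.** We do not know whether regularity can be omitted for distributions not covered by Lemma 2.2. Moreover, Definition 2.1 allows neither additional inequalities in the reduced system nor continuously varying shape parameters in the reference law. The first device handles truncated Gaussian laws [8, Section 4.7], and the second handles other elliptical laws. Formulae of those kinds are not classified here.

## 5. An example with Dirichlet distribution

Theorem 3.1 requires the formula for all rows in $\Omega$. An open set of rows is not enough.

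Let $\xi$ have density proportional to $\prod_ix_i^{\vartheta_i-1}$ on the simplex $\{x>0,\ \sum_ix_i<1\}$, where all $\vartheta_i\ge1$. Consider the rows with $0<t<\min_i a_i$, where $a_i$ now denotes a component of $a$. The section by $H(a,t)$ lives on the simplex with vertices $(t/a_i)e_i$. In the barycentric coordinates $y_i=a_ix_i/t$, its density is proportional to $\prod_iy_i^{\vartheta_i-1}$.

By the argument of Lemma 2.1 (ii), formula (2) therefore holds on this open set of rows, with analytic data and a single Dirichlet reference law. For $s\ge3$ this law is not even centrally symmetric. The transport equation (5) still holds, but Proposition 3.1 is unavailable, because these rows do not include all hyperplanes through one point.

On all of $\Omega$, Corollary 4.2 shows that even countably many reference laws are insufficient. The only exception is the uniform distribution on a triangle.

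## 6. Appendix

We use the following theorem of Sierpiński [4, Theorem 6.1.27]: if a compact connected Hausdorff space is the union of countably many pairwise disjoint closed sets, then at most one of them is nonempty.

**Lemma 6.1.** *Let $\nu_1,\nu_2,\dots$ be probability measures on $\mathbb R^n$ vanishing on hyperplanes. Let $\lambda$ be a vaguely continuous map from a manifold, possibly with boundary, into $\bigcup_k\Gamma\nu_k$. Then $\lambda$ locally takes values in a single orbit and is continuous for the manifold topology of that orbit.*

*Proof.* The action of $\Gamma$ on positive Radon measures is jointly continuous in the vague topology. Fix a point $p$. The stabilizer $G_0$ of $\lambda_0:=\lambda(p)$ is compact [1]. Choose a compact set $N=N^{-1}\subseteq\Gamma$ containing $G_0$ in its interior.

No element of the compact set $N^2\setminus\operatorname{int}N$ fixes $\lambda_0$. Hence $\lambda_0$ has a closed vague neighbourhood $V$ such that

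$$gV\cap V=\emptyset\qquad(g\in N^2\setminus\operatorname{int}N).$$

It follows that $\lambda''\in N\lambda'$ defines an equivalence relation on $V$. Its classes $V\cap N\lambda'$ are compact.

The group $\Gamma$ is covered by countably many sets $N_0g$, where $N_0$ is a neighbourhood of the identity with $N_0N_0^{-1}\subseteq N$. Each set $V\cap N_0g\nu_k$ lies in one class. So $\lambda$ meets only countably many classes.

A small compact connected neighbourhood of $p$ is mapped into $V$. By Sierpiński's theorem it is mapped into a single class, hence into $N\lambda_0$. On this set the two topologies agree, since a continuous bijection from a compact space onto a Hausdorff space is a homeomorphism. □

**Lemma 6.2.** *Let $v$ be a continuous tangent vector field without zeros on a closed hemisphere of the unit sphere of $\mathbb R^s$. Then $v(-u)$ is a negative multiple of $v(u)$ at some point $u$ of the equator.*

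*Proof.* Take the hemisphere $\{u_s\ge0\}$ and normalize $v$ to unit length. If the assertion fails, then $v(u)+cv(-u)\ne0$ on the equator for all $c\in[0,1]$.

Put $u^*:=(-u_1,\dots,-u_{s-1},u_s)$. Let $\chi$ be continuous with values in $[0,1]$, equal to one on the equator and supported sufficiently close to it. By compactness, the tangent field

$$\tilde v(u):=v(u)+\chi(u)\,(I-uu^T)\,v(u^*)$$

has no zeros. It is even on the equator, so it extends to an even tangent field without zeros on the whole sphere.

The map $\tilde v/\|\tilde v\|$ factors through projective space and therefore has even degree. On the other hand, its value at $u$ is orthogonal to $u$, so it is homotopic to the identity. This is a contradiction. □

The last lemma is an instance of the difference quotient method for elliptic systems.

**Lemma 6.3.** *Let $\theta$ be a continuous $\mathbb R^d$-valued function near $p\in\mathbb R^s$. Let $\Psi_1,\dots,\Psi_s$ be continuously differentiable $\mathbb R^N$-valued maps near $\theta(p)$, and assume that*

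$$\sum_l\partial_l\big(\Psi_l(\theta)\big)=0$$

*in the sense of distributions. Put $M_l:=D\Psi_l(\theta(p))$. If $\sum_lk_lM_l$ is injective for every $k\in\mathbb R^s\setminus\{0\}$, then $\theta$ is of class $W^{1,2}$ near $p$.*

*Proof.* By injectivity and Plancherel's theorem, there is a constant $K$ such that

$$\|u\|_{L^2}\le K\Big(\Big\|\sum_lM_l\partial_lu\Big\|_{H^{-1}}+\|u\|_{H^{-1}}\Big)\qquad(u\in L^2). \tag{9}$$

Let $\Delta$ be a difference quotient in a coordinate direction. On a small ball around $p$ and for all small step sizes, continuity gives

$$\Delta\Psi_l(\theta)=(M_l+E_l)\Delta\theta,\qquad\|E_l\|\le\frac1{2sK}.$$

Let $\chi$ be a smooth cutoff supported in this ball and equal to one near $p$. Then $u:=\chi\Delta\theta$ satisfies

$$\sum_lM_l\partial_lu=-\sum_l\partial_l(E_lu)+\sum_l(\partial_l\chi)\,\Delta\Psi_l(\theta).$$

The first sum on the right has $H^{-1}$-norm at most $\|u\|_{L^2}/(2K)$. The second sum and $u$ itself are bounded in $H^{-1}$ independently of the step size. To see this, move $\Delta$ onto the test function and use that $\theta$ and $\Psi_l(\theta)$ are bounded.

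Now (9) bounds $\|\chi\Delta\theta\|_{L^2}$ independently of the step size, which proves the assertion. □
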